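# Comparison inequalities for suprema of separately convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent, let $\mathcal F$ be a countable class of functions with values in $[-1,1]$, and let $F$ be separately convex. We prove that the generalized moments of order $\alpha>1$ of $\sup_{f\in\mathcal F}F(f(X_1),\dots,f(X_n))$ are at most $e^{\kappa^2}$ times those of $F(K_\alpha\varepsilon_1,\dots,K_\alpha\varepsilon_n)$. Here the $\varepsilon_k$ are random signs, and $\kappa$ is the largest expected supremum obtained when $F$ is a linear form of norm one. No entropy or combinatorial assumption is made, and the exponent has the right order for every class. For identically distributed variables and centered functions, the signs may be replaced by any centered law that dominates the class in the stop-loss sense with a positive margin. The factor is then $e^{C(1+\kappa^2)}$, where $C$ depends on $\alpha$ and on the margin. The method also gives a dimension-free maximal inequality for families of Mehler operators whose matrices have small enough norm. We deduce versions for unbounded classes with an envelope and for linear images of sub-Gaussian vectors, and we apply the results to Lipschitz functions and to chaos of any order.

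*Keywords:* comparison inequalities; generalized moments; maximal inequalities; separately convex functions; suprema of chaos

## 1. Introduction

A real function on a product of Euclidean spaces is called separately convex when it is convex in each factor, the others being fixed. Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space $\mathcal X$, and let $\mathcal F$ be a countable class of measurable real functions on $\mathcal X$. Write $f(X):=(f(X_1),\dots,f(X_n))$. Given a separately convex $F:\mathbb R^n\to\mathbb R$, we study

$$Z:=\sup_{f\in\mathcal F}F(f(X)).\tag{1.1}$$

A linear $F$ gives a weighted empirical process, and a multilinear $F$ gives a supremum of chaos.

We first fix the notation. The Euclidean norm is $|\cdot|$. The letter $\varepsilon$ denotes a vector of independent Rademacher variables and $G$ a standard Gaussian vector, both independent of everything else. The law of $G$ is $\gamma$. Following Pinelis [15], $\mathcal H_+^\alpha$ is the class of functions

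$$\varphi(u)=\int(u-t)_+^\alpha\,\mu(dt),\qquad\mu\text{ a nonnegative Borel measure on }\mathbb R.$$

It contains the increasing exponentials and the functions $(u-t)_+^p$ for $p\ge\alpha$.

For a single centered $f$ with values in $[-1,1]$, the convexity argument of Hoeffding [4], used in each coordinate, gives $\mathbb E[\varphi(F(f(X)))]\le\mathbb E[\varphi(F(\varepsilon))]$. For a finite class, the union bound multiplies the right-hand side by the cardinality. We ask what replaces the cardinality when the class is infinite. Our answer is that, after a dilation of $\varepsilon$, it is replaced by $e^{\kappa^2}$, where

$$\kappa:=\sup_{|a|\le1}\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{k=1}^na_kf(X_k)\Big].\tag{1.2}$$

Thus the linear statistics of a class control all its separately convex statistics, with no further dependence on $n$.

Our starting point is the paper of Marchina [10]. Building on Bentkus [2], he obtained $\mathcal H_+^2$ comparison inequalities for separately convex functions under stop-loss conditions. His dominating variable is a sum of bounds on the effects of the individual coordinates, so it does not retain the shape of $F$. For instance, for a chaos of order two with matrix $A$, indexed by a bounded Vapnik–Chervonenkis (VC) class, he gets $\mathbb L^p$ deviations of order $p\|A\|_{\rm HS}$. For one function, the Hanson–Wright inequality gives $\sqrt p\|A\|_{\rm HS}+p\|A\|_{\rm op}$. In our results the dominating variable is $F$ itself, evaluated at independent variables.

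Other uniform bounds for nonlinear statistics restrict $F$ or the class. Maurer and Pontil [11] extended symmetrization to statistics with small first and second order differences. The theory of $U$-processes treats symmetric statistics by entropy or chaining methods; see Arcones and Giné [1] and, for growing order, Minsker and Yao [12].

When $F$ is jointly convex, a bound of our type, with Gaussian variables in place of signs, follows quickly from the sub-Gaussian comparison theorem (see Lemma 7.1). That theorem is due to Talagrand [20] for norms. It was extended to convex functions by van Handel [23], using an idea of Liu [9]; see also Song and Talagrand [18]. The separately convex case behaves differently: the bound holds with $\alpha=1$ for convex functions and fails with $\alpha=1$ for separately convex ones.

Our method is as follows. We choose the function that attains the supremum and observe its values through noise, with signal strength $r$. We then show that the law of the observations is close to that of pure noise. The growth in $r$ of their log-density is governed by how well each coordinate can be predicted from the others. After hiding a random set of coordinates, the prediction problem becomes convex in the hidden ones, so they can be replaced by a Gaussian vector. What remains is a problem of the original kind at a larger signal strength. This yields a differential inequality in which $n$ does not appear.

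Three ingredients have classical sources. The comparison of noise with random erasures is used in the spirit of Samorodnitsky [17]. Reducing a chaos to a Gaussian supremum by conditioning is familiar from Latała [6]. The weighted supremum that solves the differential inequality comes from proofs of the abstract Cauchy–Kovalevskaya theorem, such as Nishida's [14].

Section 2 states the main results, and Section 3 recalls the known inequalities that we need. Section 4 states two maximal inequalities on which everything rests. Sections 5 and 6 treat Lipschitz functions and chaos. Section 7 contains the proofs of the results of Sections 2 and 4.

## 2. Main results

**Theorem 2.1.** *For every $\alpha>1$ there is a constant $K_\alpha$ with the following property. Assume that the functions of $\mathcal F$ take their values in $[-1,1]$. Then, for every $L\ge K_\alpha$, every separately convex $F$ and every $\varphi\in\mathcal H_+^\alpha$,*

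$$\mathbb E[\varphi(Z)]\le\exp\big(K_\alpha^2\kappa^2/L^2\big)\,\mathbb E[\varphi(F(L\varepsilon))].\tag{2.1}$$

*Whatever the class, the factor in (2.1) cannot be replaced by a number smaller than $\exp(\kappa^2/(2L^2))$.*

So the logarithm of the best factor is of order $\kappa^2/L^2$ for each individual class. For identically distributed variables, we can also describe the admissible dominating laws almost exactly.

**Theorem 2.2.** *Let $X_1,\dots,X_n$ be identically distributed, and assume that the functions of $\mathcal F$ are centered and take their values in $[-1,1]$. Let $\zeta=(\zeta_1,\dots,\zeta_n)$ have independent, identically distributed, centered coordinates. Assume that, for some $\omega\in(0,1]$,*

$$\sup_{f\in\mathcal F}\mathbb E[(f(X_1)-t)_+]+\omega\le\mathbb E[(\zeta_1-t)_+]\qquad\text{for all }t\in[-1,1].\tag{2.2}$$

*Then, for every $\alpha>1$, every separately convex $F$ and every $\varphi\in\mathcal H_+^\alpha$,*

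$$\mathbb E[\varphi(Z)]\le e^{C(1+\kappa^2)}\,\mathbb E[\varphi(F(\zeta))],\tag{2.3}$$

*where $C$ depends only on $\alpha$ and $\omega$.*

The vector $\zeta=L\varepsilon$ satisfies (2.2) for every $L>1$, with $\omega=\min(1,(L-1)/2)$. Another choice of $\zeta$ moves the supremum outside the expectation, at the price of an arbitrarily small noise.

**Corollary 2.3.** *Let $X_1,\dots,X_n$ and $\mathcal F$ be as in Theorem 2.2, and let $\alpha>1$ and $\rho\in(0,1]$. There is $C=C(\alpha,\rho)$ such that, for every separately convex $F$ and every $\varphi\in\mathcal H_+^\alpha$,*

$$\mathbb E[\varphi(Z)]\le e^{C(1+\kappa^2)}\sup_{f\in\mathcal F}\mathbb E[\varphi(F(f(X)+\rho G))].$$

**Remark 2.4.** Neither $\alpha=1$ nor $\omega=0$ is allowed. Let $X_1$ have the uniform law $P$ on $[0,2\pi]$, and let $f_j(x)=\operatorname{sign}\sin(x-1/j)$ for $j\ge1$. This is a VC class, so $\kappa$ is bounded in $n$. For $L\ge1$, the function $F(z)=\prod_k(1+z_k/L)_+$ is separately convex and $\mathbb E[F(L\varepsilon)]=1$.

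Now $F(f_j(X))$ is the density of $((1+f_j/L)P)^{\otimes n}$. By the law of large numbers, these measures become mutually singular as $n\to\infty$. Hence $\mathbb E[\max_{j\le N}F(f_j(X))]\to N$ for every $N$, which excludes $\alpha=1$. When $L=1$, the function $F^\alpha$ is proportional to $F$ on $\{-1,1\}^n$, which excludes $\omega=0$ for every $\alpha$.

On the other hand, (2.2) with $\omega=0$ is necessary. Suppose that $\zeta_1\in\mathbb L^\alpha$ and that (2.3) holds with a factor independent of $n$. It suffices to take $F(z)=\prod_k(1+u(z_k-t)_+)$, to let $n\to\infty$, and then to let $u\downarrow0$.

We turn to unbounded variables. If $\Phi$ is a finite measurable envelope of $\mathcal F$, let $\kappa_*$ be the smallest constant such that

$$\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{k=1}^na_k\varepsilon_kf(x_k)\Big]\le\kappa_*\Big(\sum_{k=1}^na_k^2\Phi(x_k)^2\Big)^{1/2}\qquad\text{for all }a\in\mathbb R^n,\ x\in\mathcal X^n.\tag{2.4}$$

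**Corollary 2.5.** *Assume that all the variables $f(X_k)$ are centered and that $|f|\le\Phi$ for all $f\in\mathcal F$. Then, for every $\alpha>1$, every separately convex $F$ and every $\varphi\in\mathcal H_+^\alpha$,*

$$\mathbb E[\varphi(Z)]\le e^{\kappa_*^2}\,\mathbb E\big[\varphi\big(F(2K_\alpha\varepsilon_1\Phi(X_1),\dots,2K_\alpha\varepsilon_n\Phi(X_n))\big)\big].$$

**Example 2.6.**

(i) By Dudley's bound, $\kappa_*$ is at most a universal multiple of the uniform entropy integral. It is therefore $O(\sqrt v)$ for a VC-subgraph class of index $v$ (see [22]). Neither $\kappa$ nor $\kappa_*$ changes when convex combinations are added to the class.

(ii) Let $\mathcal X$ be a separable Banach space of type 2, let $\Phi$ be its norm, and let $\mathcal F$ lie in the dual unit ball. Then $\kappa_*$ is at most the type 2 constant.

(iii) Let the $X_k$ be centered Hermitian $N\times N$ matrices of norm at most one. Let $\mathcal F$ consist of maps $x\mapsto\operatorname{tr}(Sx)$, with $S\ge0$ of trace one. The matrix Laplace transform method [21] gives $\kappa^2\le2\log N$. So (2.1) holds at $L=K_\alpha$ with the factor $N^2$.

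In Gauss space, no product structure is needed. For a $d\times N$ matrix $U$ with $\|U\|_{\rm op}\le1$, the Mehler operator is

$$T_Ug(x):=\int g\big(Ux+(I-UU^*)^{1/2}y\big)\,\gamma(dy),\qquad x\in\mathbb R^N.$$

For a countable family $\mathcal U$ of such matrices, set $\kappa_G:=\sup_{|a|\le1}\mathbb E[\sup_{U\in\mathcal U}\langle a,UG\rangle]$.

**Theorem 2.7.** *Let $\alpha>1$ and $0<\rho\le1/K_\alpha$. For every measurable $g\ge0$ on $\mathbb R^d$,*

$$\int\sup_{U\in\mathcal U}(T_{\rho U}g)^\alpha\,d\gamma\le\exp(K_\alpha^2\rho^2\kappa_G^2)\int g^\alpha\,d\gamma.\tag{2.5}$$

*Whatever the family, the factor cannot be replaced by a number smaller than $\exp(\rho^2\kappa_G^2/2)$.*

Nelson's theorem [13] concerns one Mehler operator, and Stein's maximal theorem [19] covers a symmetric semigroup of them. In Theorem 2.7 the matrices need not commute, nor even be square.

**Corollary 2.8.** *Let $X_1,\dots,X_n$ be independent 1-sub-Gaussian vectors of $\mathbb R^N$, in the sense of Theorem 3.1 below, and let $c$ be the constant of that theorem. Let $\mathcal U$ be a countable family of block diagonal matrices $U=\operatorname{diag}(U_1,\dots,U_n)$, with $d\times N$ blocks of norm at most one. Then, for every $\alpha>1$, every separately convex $F$ on $(\mathbb R^d)^n$ and every $\varphi\in\mathcal H_+^\alpha$,*

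$$\mathbb E\Big[\varphi\Big(\sup_{U\in\mathcal U}F(U_1X_1,\dots,U_nX_n)\Big)\Big]\le e^{\kappa_G^2}\,\mathbb E[\varphi(F(cK_\alpha G))].$$

**Remark 2.9.** The constants produced by our proofs are large. We do not know whether Theorem 2.2 extends to variables that are not identically distributed, nor whether a bound like (2.5) holds for every $\rho<1$.

## 3. Known comparison and concentration inequalities

Write $Y\preceq_{cx}Y'$ when $\mathbb E[\psi(Y)]\le\mathbb E[\psi(Y')]$ for all convex $\psi$. For centered real variables, it is enough to check this for the functions $(\cdot-t)_+$. Let $F\ge0$ be separately convex, and let $Y$ and $Y'$ each have independent integrable components. Replacing the components one at a time gives

$$F(\mathbb E[Y])\le\mathbb E[F(Y)],\qquad\text{and}\qquad\mathbb E[F(Y)]\le\mathbb E[F(Y')]\ \text{ if }Y_k\preceq_{cx}Y_k'\text{ for all }k.\tag{3.1}$$

The following is Theorem 1.1 of van Handel [23].

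**Theorem 3.1.** *Call a random vector $W$ 1-sub-Gaussian if it is centered and $\mathbb P(|\langle a,W\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $a$ and all $t\ge0$. There is a universal constant $c$ such that $W\preceq_{cx}cG$ for every such $W$.*

We also use the following facts, in which $j$ ranges over a finite set.

**(a) Concentration** [3, Chapters 5 and 6]. One has $\log\mathbb E[e^S]\le\mathbb E[S]+v/2$ in two cases. The first is when $S$ is a $\sqrt v$-Lipschitz function of $G$. The second is when $S$ is a function of independent variables whose oscillation in the $k$th variable is at most $2b_k$, and $v=|b|^2$.

**(b) Klein and Rio** [5, Theorem 1.1(a)]. Let the families $(W_{k,j})_j$ be independent, with $W_{k,j}$ centered and $|W_{k,j}|\le1$. Put $S=\max_j\sum_kW_{k,j}$ and $v=\max_j\sum_k\mathbb E[W_{k,j}^2]$. For every $t>0$, one has $\log\mathbb E[e^{tS}]\le C_t(\mathbb E[S]+v)$, where $C_t$ depends only on $t$.

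**(c) Symmetrization and contraction** [8, Chapters 4 and 6]. In the setting of (b), $\mathbb E[S]\le2\mathbb E[\max_j\sum_k\varepsilon_kW_{k,j}]$. For vectors $t_j\in\mathbb R^n$ and 1-Lipschitz functions $\phi_k$,
$$\mathbb E\Big[\max_j\sum_k\varepsilon_k\phi_k(t_{j,k})\Big]\le\mathbb E\big[\max_j\langle\varepsilon,t_j\rangle\big].$$

**(d) Sudakov minoration for signs** [20, Theorem 6.4.1]. Let $t_1,\dots,t_N\in[-1,1]^n$ be at mutual Euclidean distance at least $u$. Then $\mathbb E[\max_j\langle\varepsilon,t_j\rangle]\ge c_0\min(u\sqrt{\log N},u^2)$, where $c_0>0$ is universal.

## 4. New maximal inequalities

The two propositions below pass from a bound on linear statistics to a bound on arbitrary nonnegative ones. In both, $J$ is a finite set, $D\ge1$, and $C_\alpha:=(2e^{2e})^\alpha$.

**Proposition 4.1.** *For every $\alpha>1$ and $\delta\in(0,1/2]$, there is $\sigma>0$ with the following property. Let $X_1,\dots,X_n$ be independent and let $\mathcal Y$ be a finite set. For $k\le n$ and $j\in J$, let $m_k$ and $\pi_{k,j}(X_k)$ be probability vectors on $\mathcal Y$ with all entries at least $\delta$, the $m_k$ being deterministic. Assume that*

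$$\log\mathbb E\Big[\exp\max_j\sum_k\langle a_k,\pi_{k,j}(X_k)-m_k\rangle\Big]\le D+\frac{\sigma^2|a|^2}2\qquad\text{for all }a\in(\mathbb R^{\mathcal Y})^n.\tag{4.1}$$

*Set $Q_j(X,\cdot)=\bigotimes_k\pi_{k,j}(X_k)$ and $\mu=\bigotimes_km_k$. Then, for every $g\ge0$,*

$$\mathbb E\Big[\max_j\Big(\int g(y)\,Q_j(X,dy)\Big)^\alpha\Big]\le C_\alpha e^D\int g^\alpha\,d\mu.\tag{4.2}$$

**Proposition 4.2.** *For every $\alpha>1$, there is $\sigma\in(0,1/3]$ with the following property. Let $(U_j)_{j\in J}$ be $d\times N$ matrices of norm at most $1/3$ such that*

$$\log\mathbb E\big[\exp\max_j\langle a,U_jG\rangle\big]\le D+\frac{\sigma^2|a|^2}2\qquad\text{for all }a\in\mathbb R^d.\tag{4.3}$$

*Then (4.2) holds with $X=G$, $\mu=\gamma$ and $Q_j(x,\cdot)=\mathcal N(U_jx,I-U_jU_j^*)$.*

## 5. Lipschitz functions

Ledoux [7] proved that a separately convex function of independent variables in $[-1,1]$, 1-Lipschitz for the Euclidean norm, exceeds its mean by $x$ with probability at most $e^{-x^2/8}$. Corollary 2.3 makes this bound uniform over a class.

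**Proposition 5.1.** *Let $X_1,\dots,X_n$ and $\mathcal F$ be as in Theorem 2.2, and let $F$ be separately convex and 1-Lipschitz on $\mathbb R^n$. For $\rho\in(0,1]$, set $m_\rho:=\sup_f\mathbb E[F(f(X)+\rho G)]$. Then there is $C_\rho$, depending only on $\rho$, such that*

$$\mathbb P\big(Z\ge m_\rho+C_\rho(1+\kappa)+x\big)\le e^{-x^2/16}\qquad\text{for all }x>0.$$

**Example 5.2.** Arrange $n=N^2$ variables in a square array and let $F$ be the operator norm. A Gaussian matrix has expected norm at most $2\sqrt N$. Hence, after enlarging $C_\rho$,

$$\mathbb E\Big[\sup_f\|(f(X_{ij}))\|_{\rm op}\Big]\le\sup_f\mathbb E\big[\|(f(X_{ij}))\|_{\rm op}\big]+2\rho\sqrt N+C_\rho(1+\kappa).$$

Choosing the entrywise transformation after seeing the data therefore gains only $o(\sqrt N)$ when $\kappa=o(\sqrt N)$.

**Proof of Proposition 5.1.** The function $F_\rho(z)=\mathbb E[F(z+\rho G)]$ is separately convex and 1-Lipschitz. Integrating Ledoux's bound gives, for $t>0$,
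$$\mathbb E\big[e^{t(F_\rho(f(X))-m_\rho)}\big]\le1+t\sqrt{8\pi}\,e^{2t^2}\le7e^{3t^2}.$$
Apply (a) to $G$ conditionally on $X$, and then Corollary 2.3 with $\alpha=2$. We get $\log\mathbb E[e^{t(Z-m_\rho)}]\le C(1+\kappa^2)+4t^2$, with $C=C(\rho)$. Markov's inequality gives the result with $C_\rho=4\sqrt C$. □

## 6. Chaos of any order

Let $Q$ be a homogeneous polynomial of degree $m$, affine in each variable, with coefficients in a normed space. Then $\|Q\|$ is separately convex. Taking $\varphi(u)=u_+^p$ in Corollary 2.5 and in Theorem 2.2 gives the next result.

**Proposition 6.1.** *Let $Z=\sup_f\|Q(f(X))\|$ and $p\ge2$. Under the assumptions of Corollary 2.5,*

$$\|Z\|_p\le e^{\kappa_*^2/p}(2K_2)^m\,\big\|Q(\varepsilon_1\Phi(X_1),\dots,\varepsilon_n\Phi(X_n))\big\|_p.$$

*If $X_1,\dots,X_n$ and $\mathcal F$ are as in Theorem 2.2, then for every $L>1$,*

$$\|Z\|_p\le e^{C_L(1+\kappa^2)/p}L^m\,\|Q(\varepsilon)\|_p,$$

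*where $C_L$ depends only on $L$.*

The complexity of the class is paid once, whatever the degree. In degree two we obtain a Hanson–Wright inequality for the chaos studied in [10, Section 8], without any VC assumption.

**Proposition 6.2.** *Under the assumptions of Corollary 2.5, let $A=(a_{ij})$ be a real matrix with zero diagonal, and set*

$$Z:=\sup_{f,g\in\mathcal F}\Big|\sum_{i,j}a_{ij}f(X_i)g(X_j)\Big|,\qquad A_\Phi:=\big(a_{ij}\Phi(X_i)\Phi(X_j)\big).$$

*There is a universal constant $C$ such that, for $p\ge2$ and $q:=p+\kappa_*^2$,*

$$\|Z\|_p\le C\,\big\|\sqrt q\,\|A_\Phi\|_{\rm HS}+q\,\|A_\Phi\|_{\rm op}\big\|_p.$$

**Proof.** We may assume that $\mathcal F$ is finite. For $I\subset\{1,\dots,n\}$, define $Z_I$ like $Z$, with the sum restricted to $i\in I$ and $j\notin I$. Then $Z$ is at most four times the average of the $Z_I$.

Fix $I$. As in the proof of Corollary 2.5, we may insert signs $\varepsilon_i\varepsilon_j$ in $Z_I$, at the cost of a factor 4 in $\mathbb L^p$. Condition on $X$, and consider the class formed by $\varepsilon_kf(X_k)/\Phi(X_k)$ on $I$ and $\varepsilon_kg(X_k)/\Phi(X_k)$ off $I$. It satisfies $\kappa\le\sqrt2\kappa_*$. By Theorem 2.1, the conditional $\mathbb L^q$ norm of the supremum is at most

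$$e^2K_2^2\,\Big\|\sum_{i\in I,\,j\notin I}(A_\Phi)_{ij}\varepsilon_i\varepsilon_j\Big\|_{\mathbb L^q(\varepsilon)}.$$

The Hanson–Wright inequality [16] bounds this by $C(\sqrt q\|A_\Phi\|_{\rm HS}+q\|A_\Phi\|_{\rm op})$. Since $p\le q$, it remains to take the $\mathbb L^p$ norm in $X$. □

## 7. Proofs of the results of Sections 2 and 4

### 7.1. Proofs of Section 4

Both propositions involve a random element $X$, Markov kernels $(Q_j)_{j\in J}$ and a reference probability $\mu$. For $s\ge1$, an *$s$-selection* is a random pair $(X^*,\tau)$, with $\tau\in J$, such that the law of $X^*$ is at most $e^s$ times the law of $X$. Its *output* is the probability $\nu=\mathbb E[Q_\tau(X^*,\cdot)]$. Ties in maxima are broken by a fixed order on $J$.

**Lemma 7.1.** *Let $s\ge0$, and assume that $\log\mathbb E[e^{\langle a,W\rangle}]\le s+\sigma^2|a|^2/2$ for all $a$. Then $\mathbb E[\psi(W)]\le2e^s\,\mathbb E[\psi(c\sigma G)]$ for every convex $\psi\ge0$.*

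**Proof.** For unit $a$, Markov's inequality gives $\mathbb P(|\langle a,W\rangle|>\sigma t)\le2e^{s-t^2/2}$. Let $\theta$ be independent of $W$, equal to each of $\pm1$ with probability $e^{-s}/2$, and to $0$ otherwise. Then $\theta W/\sigma$ is 1-sub-Gaussian. Theorem 3.1 yields
$$\tfrac12e^{-s}\,\mathbb E[\psi(W)]\le\mathbb E[\psi(\theta W)]\le\mathbb E[\psi(c\sigma G)].\qquad\square$$

The next lemma is the central step. It says that the output of one part of the sample cannot predict the selected vector on another part, unless some other selection makes that output atypical.

**Lemma 7.2.** *Let $s\ge1$, and let $X=(X',X'')$ have independent components. Let $V_j(X'')$, $j\in J$, be random vectors such that*
$$\log\mathbb E\big[\exp\max_j\langle a,V_j(X'')\rangle\big]\le s+\sigma^2|a|^2/2\qquad\text{for all }a.$$
*Let the kernels $Q_j$ depend only on $X'$. Assume that, for every measurable map $\tau'$, the output $\nu'=\mathbb E[Q_{\tau'(X')}(X',\cdot)]$ has a density $h'$ with respect to $\mu$, and that $\|\log_+h'\|_{\mathbb L^s(\nu')}\le H$.*

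*Given an $s$-selection $(X^*,\tau)$, draw $Y$ from $Q_\tau(X^{*\prime},\cdot)$ and set $B:=\mathbb E[V_\tau(X^{*\prime\prime})\mid Y]$. Then*

$$\big\||B|^2\big\|_s\le4e^2c^2\sigma^2(s+H).$$

**Proof.** Write $B=B(Y)$ and define

$$\psi(v,y):=\big(\langle B(y),v\rangle-\tfrac12|B(y)|^2\big)_+^s,\qquad\Psi(v,x'):=\max_j\int\psi(v,y)\,Q_j(x',dy).$$

Both functions are nonnegative, convex in $v$, and bounded by $|v|^{2s}$. Conditional Jensen's inequality and the definition of an $s$-selection give

$$2^{-s}\mathbb E[|B|^{2s}]\le\mathbb E[\psi(V_\tau(X^{*\prime\prime}),Y)]\le e^s\,\mathbb E\big[\max_j\Psi(V_j(X''),X')\big].$$

For fixed $X'$, the vector $V_j(X'')$ that attains the last maximum satisfies the assumption of Lemma 7.1. Therefore

$$2^{-s}\mathbb E[|B|^{2s}]\le2e^{2s}\,\mathbb E[\Psi(c\sigma G,X')].\tag{7.1}$$

For each $u$, let $\tau_u(x')$ attain the maximum that defines $\Psi(c\sigma u,x')$. Let $\nu_u$ be the corresponding output, and $h_u$ a jointly measurable version of its density. Set

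$$\phi(u,y):=\frac{\langle B(y),u\rangle}{c\sigma}-\frac{|B(y)|^2}{2c^2\sigma^2},\qquad\Pi(du,dy):=\gamma(du)\,\nu_u(dy).$$

Then $\mathbb E[\Psi(c\sigma G,X')]=(c\sigma)^{2s}\int\phi_+^s\,d\Pi$.

Since $\int e^{\phi(u,y)}\gamma(du)=1$ for every $y$, we have $\int e^\phi h_u^{-1}\,d\Pi\le1$. So $\Pi(\phi-\log h_u>t)\le e^{-t}$ for all $t>0$, and

$$\|\phi_+\|_{\mathbb L^s(\Pi)}\le\Gamma(s+1)^{1/s}+\|\log_+h_u\|_{\mathbb L^s(\Pi)}\le s+H.$$

Insert this in (7.1) and take $s$th roots. □

From now on, $p:=\max(\alpha,\alpha/(\alpha-1))$ and $\lambda:=1/(4ep)$. For $s\ge1$ and $x\ge0$, put
$$\ell(x):=\lambda s+\log(1+x),\qquad\Theta(x):=x\,\ell(x)^s.$$
Differentiating twice gives
$$\Theta''(x)=s\ell(x)^{s-1}\Big(\frac1{1+x}+\frac1{(1+x)^2}\Big)+\frac{s(s-1)\,x\,\ell(x)^{s-2}}{(1+x)^2}.$$
Since $\ell\ge\lambda s$, it follows that

$$0\le x\,\Theta''(x)\le(2+1/\lambda)\,s\,\ell(x)^{s-1}.\tag{7.2}$$

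We shall embed the kernels in a family $Q_j^r$, $0\le r\le1+\Delta$, where $\Delta\in(0,1]$, $Q_j^0=\mu$ and $Q_j^1=Q_j$. For an $s$-selection, let $\nu_r=h_r\mu$ be its output under $Q^r$, and define

$$H(r):=\|\ell(h_r)\|_{\mathbb L^s(\nu_r)}=\Big(\int\Theta(h_r)\,d\mu\Big)^{1/s}.$$

Let $H^*(r)$ be the supremum of $H(r)$ over all $s$-selections. Note that $s\le H^*(r)/\lambda$.

**Lemma 7.3.** *Assume that the following holds for each $s\ge D$. The function $H^*$ is bounded. For every $s$-selection, $H$ is continuous on $[0,1+\Delta]$, continuously differentiable in the interior, and*

$$H'(r)\le\frac\Delta{16}\,\frac{H^*(\rho)}{\rho-r}\qquad\text{whenever }0<r<\rho<1+\Delta.\tag{7.3}$$

*Then (4.2) holds.*

**Proof.** Put $r_*=1+\Delta$ and $H_0=H(0)=\lambda s+\log2$. The number $A:=\sup_r(r_*-r)H^*(r)$ is finite. Taking $\rho=(r+r_*)/2$ in (7.3) gives $H'(r)\le\Delta A/(4(r_*-r)^2)$. Integrating, and taking the supremum over the selections, we get

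$$H^*(r)\le H_0+\frac{\Delta A}{4(r_*-r)}.$$

Hence $A\le2H_0+A/4$, so $A\le4H_0$. Consequently

$$H^*(1)\le2H_0\le2\lambda s+2.\tag{7.4}$$

Now let $g\ge0$ belong to $\mathbb L^\alpha(\mu)$, and set $S:=\max_j\int g\,dQ_j(X,\cdot)$. Let $E\in\sigma(X)$ have positive probability. Let $X^*$ be $X$ conditioned on $E$, and let $\tau$ attain the maximum in $S$. This is an $s$-selection for every $s\ge s_1:=D-\log\mathbb P(E)$.

Let $\nu=h\mu$ be its output. By (7.4) and Markov's inequality,
$$\nu\big(p\log_+h>2ep+s/2\big)\le e^{-s}\qquad\text{for all }s\ge s_1.$$
Integrating this tail bound gives

$$\int h^p\,d\mu\le\int e^{p\log_+h}\,d\nu\le2e^{2ep}e^{s_1/2}.$$

Let $p'=p/(p-1)$. By Hölder's inequality,

$$\mathbb E[S\mid E]=\int gh\,d\mu\le b\,\mathbb P(E)^{-1/(2p)},\qquad\text{where }b:=2^{1/p}e^{2e}e^{D/(2p)}\|g\|_{\mathbb L^{p'}(\mu)}.$$

The choice $E=\{S>u\}$ gives $\mathbb P(S>u)\le(b/u)^{2p}$, whence $\mathbb E[S^p]\le2b^p$. Since $p\ge2$ and $p'\le\alpha\le p$, inequality (4.2) follows. □

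**Proof of Proposition 4.1.** Here $C,C',C''$ depend only on $\alpha$ and $\delta$. Set $V_{k,j}=\pi_{k,j}-m_k$, $\Delta=\delta/2$ and $Q_j^r=\bigotimes_k(m_k+rV_{k,j})$. For $0\le r\le1+\Delta$, each factor is a probability vector whose entrywise ratio to $m_k$ lies in $[\delta/2,2/\delta]$.

Fix $s\ge D$ and an $s$-selection, and write $V_k=V_{k,\tau}(X_k^*)$. Then

$$h_r(y)=\mathbb E\Big[\prod_kL_k\Big],\qquad\text{where }L_k:=1+r\,\frac{V_k(y_k)}{m_k(y_k)}.$$

This is a polynomial in $r$ bounded by $(2/\delta)^n$. So the boundedness and regularity required in Lemma 7.3 hold, and only (7.3) remains to be proved.

*Step 1: the derivative.* Define

$$h_r^k:=\mathbb E\Big[\prod_{i\ne k}L_i\Big],\qquad b_k:=\frac1{h_r^k}\,\mathbb E\Big[V_k\prod_{i\ne k}L_i\Big]\in\mathbb R^{\mathcal Y},\qquad\beta_k:=\frac{b_k(y_k)}{m_k(y_k)},$$

where $b_k(y_k)$ is the entry of $b_k$ with index $y_k$. Neither $h_r^k$ nor the vector $b_k$ depends on $y_k$. The entries of $b_k$ sum to zero, so $\beta_k$ has mean zero in $y_k$ under $m_k$. Moreover $|\beta_k|\le|b_k|/\delta$, and

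$$h_r=h_r^k(1+r\beta_k),\qquad\partial_rh_r=\sum_kh_r^k\beta_k,\qquad\frac\delta2\le\frac{h_r}{h_r^k}\le\frac2\delta.$$

Hence

$$\frac d{dr}\int\Theta(h_r)\,d\mu=\sum_k\int\big(\Theta'(h_r)-\Theta'(h_r^k)\big)h_r^k\beta_k\,d\mu=r\sum_k\int\Theta''(x_k)\,(h_r^k\beta_k)^2\,d\mu,$$

for some $x_k$ between $h_r$ and $h_r^k$. Since $\ell(x_k)\le\ell(h_r)+\log(2/\delta)$ and $\ell\ge\lambda s$, we have $\ell(x_k)^{s-1}\le(2/\delta)^{1/\lambda}\ell(h_r)^{s-1}$. By (7.2), the derivative of $H^s$ is therefore at most $Cs\int\ell(h_r)^{s-1}|b|^2\,d\nu_r$, where $|b|^2=\sum_k|b_k|^2$. Hölder's inequality gives

$$H'(r)\le C\,\big\||b|^2\big\|_{\mathbb L^s(\nu_r)}.\tag{7.5}$$

*Step 2: hiding coordinates.* Let $r<\rho<1+\Delta$ and $\eta=1-r/\rho$. Let $R$ be a random set, independent of the selection, that contains each index independently with probability $\eta$. Given $R$ and the selection, draw $Y$ from $Q_\tau^{R}(X^*,\cdot)$, where

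$$Q_j^{R}:=\bigotimes_k\big(m_k+\rho\,\mathbb 1_{k\notin R}V_{k,j}\big).$$

The average of $Q_j^R$ over $R$ is $Q_j^r$, so $Y$ has law $\nu_r$. Put $B_k:=\mathbb 1_{k\in R}\,\mathbb E[V_k\mid R,Y]$. By Bayes' formula,

$$\mathbb P(k\in R\mid Y)=\eta\,\frac{h_r^k}{h_r},\qquad\mathbb E[B_k\mid Y]=\eta\,\frac{h_r^k}{h_r}\,b_k,$$

the right-hand sides being evaluated at $Y$. Since $B_k=0$ when $k\notin R$, the Cauchy–Schwarz inequality gives
$$\mathbb E[|B_k|^2\mid Y]\ge\frac{|\mathbb E[B_k\mid Y]|^2}{\mathbb P(k\in R\mid Y)}\ge\frac{\eta\delta}2|b_k|^2.$$
Summing over $k$ and using Jensen's inequality, we obtain

$$\big\||b|^2\big\|_{\mathbb L^s(\nu_r)}\le\frac2{\delta\eta}\,\big\||B|^2\big\|_s.\tag{7.6}$$

*Step 3: prediction.* Fix $R$. We apply Lemma 7.2 with $X'=(X_k)_{k\notin R}$, $X''=(X_k)_{k\in R}$, the vectors $(V_{k,j})_{k\in R}$ and the kernels $Q_j^R$. Its first assumption is (4.1) with $a_k=0$ for $k\notin R$.

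To check the second, let $h'$ and $h$ be the output densities of a map $\tau'(X')$ under $Q^R$ and $Q^\rho$ respectively. Then $h'$ is the conditional expectation of $h$ under $\mu$ given $(y_k)_{k\notin R}$. As $\Theta$ is convex,
$$\int\Theta(h')\,d\mu\le\int\Theta(h)\,d\mu\le H^*(\rho)^s.$$
So the second assumption holds with the bound $H^*(\rho)$. Applying the lemma and averaging over $R$, we get
$$\big\||B|^2\big\|_s\le4e^2c^2\sigma^2\big(s+H^*(\rho)\big)\le C'\sigma^2H^*(\rho).$$

Combine this with (7.5), (7.6) and $1/\eta\le2/(\rho-r)$. The result is $H'(r)\le C''\sigma^2H^*(\rho)/(\rho-r)$, which gives (7.3) when $C''\sigma^2\le\delta/32$. □

**Proof of Proposition 4.2.** Take $\Delta=1$ and $Q_j^r(x,\cdot)=\mathcal N(rU_jx,I-r^2U_jU_j^*)$, which is defined for $0\le r\le3$. Fix $s\ge D$ and an $s$-selection, and write $U=U_\tau$.

Each $Q_j^3$ maps $\gamma$ to $\gamma$, so $h_3\le e^s|J|$. Moreover $h_r=T_{(r/3)I}h_3$. For $r\le2$, the function $h_r$ is thus positive, smooth and bounded by $e^s|J|$, with bounded derivatives in $y$. It satisfies the Ornstein–Uhlenbeck equation
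$$r\,\partial_rh_r=\langle y,\nabla h_r\rangle-\sum_i\partial_i^2h_r.$$
This gives the regularity required in Lemma 7.3. Integration by parts gives
$$r\,\frac d{dr}\int\Theta(h_r)\,d\gamma=\int\Theta''(h_r)|\nabla h_r|^2\,d\gamma.$$
By (7.2) and Hölder's inequality,

$$H'(r)\le\frac{2+1/\lambda}r\,\big\||\nabla\log h_r|^2\big\|_{\mathbb L^s(\nu_r)}.\tag{7.7}$$

Let $r<\rho<2$ and $\eta=1-r^2/\rho^2$. With $\tilde G$ standard Gaussian and independent of the selection, set

$$G_1:=\frac r\rho X^*-\sqrt\eta\,\tilde G,\qquad G_2:=\sqrt\eta\,X^*+\frac r\rho\tilde G.$$

By rotation invariance, $((G_1,G_2),\tau)$ is an $s$-selection for a pair of independent standard Gaussian vectors. Draw $Y$ from $Q_\tau^\rho(G_1,\cdot)$. Given $(X^*,\tau)$, its law is $Q_\tau^r(X^*,\cdot)$, so $Y$ has law $\nu_r$.

Let $\phi$ be smooth with compact support. Gaussian integration by parts, conditionally on $(X^*,\tau)$, gives

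$$\mathbb E[U\tilde G\,\phi(Y)]=-\rho\sqrt\eta\;\mathbb E[UU^*\nabla\phi(Y)],$$
$$\mathbb E[(Y-rUX^*)\phi(Y)]=\mathbb E[(I-r^2UU^*)\nabla\phi(Y)].$$

Combining these two identities, we find

$$\mathbb E[UG_2\,\phi(Y)]=\frac{\sqrt\eta}r\,\mathbb E[Y\phi(Y)-\nabla\phi(Y)]=\frac{\sqrt\eta}r\int\phi\,\nabla h_r\,d\gamma.$$

Thus $B:=\mathbb E[UG_2\mid Y]=(\sqrt\eta/r)\nabla\log h_r(Y)$.

Lemma 7.2, applied with $V_j(x)=U_jx$ and the kernels $Q_j^\rho$, gives
$$\big\||B|^2\big\|_s\le4e^2c^2(1+1/\lambda)\sigma^2H^*(\rho).$$
Since $r/\eta\le4/(\rho-r)$, inequality (7.7) yields (7.3) when $\sigma$ is small enough in terms of $\alpha$. □

### 7.2. Proofs of Section 2

By monotone convergence, we may assume that $\mathcal F$ and $\mathcal U$ are finite. If $F$ is separately convex, so is $(F-t)_+$. By integration in $t$, it is therefore enough to prove the upper bounds for $F\ge0$ and $\varphi(u)=u_+^\alpha$.

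**Proof of Theorems 2.1 and 2.7.** Let $\sigma$ be the smaller of the constants of Proposition 4.1, with $\delta=1/4$, and of Proposition 4.2. Put $K_\alpha=2/\sigma$.

For Theorem 2.1, take $\mathcal Y=\{-1,1\}$, $m_k$ uniform, and $\pi_{k,f}(y)=(1+yf(X_k)/L)/2$. Then $\langle a_k,\pi_{k,f}-m_k\rangle=a_k'f(X_k)/L$, with $|a'|\le|a|$. By (a), the left-hand side of (4.1) is at most

$$\frac{\kappa|a|}L+\frac{|a|^2}{2L^2}\le\frac{\kappa^2}{\sigma^2L^2}+\frac{\sigma^2|a|^2}2.$$

By (3.1), $F(f(X))\le\int F(Ly)\,Q_f(X,dy)$. Proposition 4.1, with $D=1+\kappa^2/(\sigma L)^2$, now gives (2.1) with the additional factor $eC_\alpha$.

To remove this factor, take $m$ independent copies of the sample, and let a separate member of $\mathcal F$ act on each copy. The enlarged class has constant at most $\kappa\sqrt m$, by the Cauchy–Schwarz inequality. The product of $m$ copies of $F$ is separately convex, so

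$$\big(\mathbb E[Z^\alpha]\big)^m\le eC_\alpha\exp\big(mK_\alpha^2\kappa^2/L^2\big)\big(\mathbb E[F(L\varepsilon)^\alpha]\big)^m.$$

Take $m$th roots and let $m\to\infty$.

The proof of (2.5) is the same. By (a), the matrices $\rho U$ satisfy (4.3) with $D=1+\rho^2\kappa_G^2/\sigma^2$. Apply Proposition 4.2, and remove the factor $eC_\alpha$ by using direct sums of $m$ members of $\mathcal U$.

For the lower bound in Theorem 2.1, take $F(z)=\langle a,z\rangle$ and $\varphi=\exp$. Then $\mathbb E[e^Z]\ge e^{\mathbb E[Z]}$, while $\mathbb E[e^{F(L\varepsilon)}]\le e^{L^2|a|^2/2}$. Optimizing over $a$ with $|a|=\kappa/L^2$ gives the claim. For Theorem 2.7, take $g(y)=e^{\langle a,y\rangle/\alpha}$, use $T_{\rho U}g(x)\ge g(\rho Ux)$, and optimize over $|a|=\rho\kappa_G$. □

**Proof of Corollaries 2.5 and 2.8.** The vectors $Y_k=(f(X_k))_{f\in\mathcal F}$ are centered. If $Y_k'$ is an independent copy, then $Y_k\preceq_{cx}\varepsilon_k(Y_k-Y_k')\preceq_{cx}2\varepsilon_kY_k$. Since $Z^\alpha$ is a separately convex function of $(Y_1,\dots,Y_n)$, inequality (3.1) gives

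$$\mathbb E[Z^\alpha]\le\mathbb E\Big[\max_fF\big(2\varepsilon_1f(X_1),\dots,2\varepsilon_nf(X_n)\big)^\alpha\Big].$$

Condition on $X=x$. The functions $(k,\varepsilon_k)\mapsto\varepsilon_kf(x_k)/\Phi(x_k)$, with $0/0=0$, take their values in $[-1,1]$. By (2.4), they satisfy $\kappa\le\kappa_*$. Corollary 2.5 follows from Theorem 2.1, applied with $L=K_\alpha$ to $z\mapsto F((2\Phi(x_k)z_k)_k)$.

For Corollary 2.8, Theorem 3.1 and (3.1) allow us to replace $(X_1,\dots,X_n)$ by $cG$. Put $g(y)=F(cK_\alpha y)$. The noise in $T_{U/K_\alpha}$ has independent centered blocks, so $F(cUG)\le T_{U/K_\alpha}g(G)$ by (3.1). Theorem 2.7 concludes the proof. □

For Theorem 2.2, the smallness of $\sigma$ can no longer come from a dilation. It will come from restricting the class to a small ball of $\mathbb L^2(P)$, where $P$ is the law of $X_1$. We need two lemmas.

**Lemma 7.4.** *In the setting of Theorem 2.2, let $u\in(0,1]$. There is $C_u$, depending only on $u$, such that one of the following holds: either $n\le C_u(1+\kappa^2)$, or $\mathcal F$ is covered by at most $e^{C_u(1+\kappa^2)}$ closed balls of $\mathbb L^2(P)$ of radius $u$ centered in $\mathcal F$.*

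**Proof.** Let $N$ be the smallest integer with $\log N>8\kappa^2/(c_0u)^2$. We may assume that $n\ge64u^{-4}\log N$, since otherwise the first alternative holds.

Suppose that $f_1,\dots,f_N\in\mathcal F$ are at mutual distance greater than $u$. By Hoeffding's inequality, each pair satisfies $|f_i(X)-f_j(X)|^2\ge nu^2/2$ outside an event of probability at most $e^{-nu^4/32}\le N^{-2}$. So all pairs do, with probability at least $1/2$. Since $\log N\le nu^2/2$, fact (d) gives

$$\kappa\sqrt n\ge\mathbb E\big[\max_j\langle\varepsilon,f_j(X)\rangle\big]\ge\frac{c_0u}2\sqrt{\frac{n\log N}2}.$$

This contradicts the choice of $N$. A maximal separated family therefore has fewer than $N$ members, and it provides the centers. □

**Lemma 7.5.** *For every $\sigma>0$ there are $v>0$ and $C$ with the following property. Let $W_{k,j}$ be as in (b), with $\mathbb E[W_{k,j}^2]\le v$ for all $k,j$. Put $S(b)=\max_j\sum_kb_kW_{k,j}$, and assume that $\mathbb E[S(b)]\le\kappa'|b|$ for all $b$. Then*
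$$\log\mathbb E[e^{S(b)}]\le C\kappa'^2+\sigma^2|b|^2/2\qquad\text{for all }b.$$

**Proof.** Let $t=6/\sigma^2$. The indices with $|b_k|>t$ contribute at most $|b|^2/t=\sigma^2|b|^2/6$ to $S(b)$. Apply (b) to the variables $b_kW_{k,j}/t$ for the other indices. Their contribution to the log-Laplace transform is at most $C'(\kappa'|b|+v|b|^2)$, where $C'$ depends only on $\sigma$. Choose $v=\sigma^2/(6C')$, and use
$$C'\kappa'|b|\le\frac{\sigma^2|b|^2}6+\frac{3C'^2\kappa'^2}{2\sigma^2}.\qquad\square$$

**Proof of Theorem 2.2.** Put $\beta=\omega/20$ and $M=1+10\beta\le3/2$. Fix $f_0\in\mathcal F$. Let $\mathcal F_0$ be the set of $f\in\mathcal F$ with $\|f-f_0\|_{\mathbb L^2(P)}\le u$, where $u\le\beta^4/4$ will be chosen in Step 3.

*Step 1: an intermediate law.* Set $\bar f=f_0/(1-\beta)$. Let $w(x,\cdot)$ be the density of the following mixture: with weight $\beta$, the uniform law on $[-M,M]$; with weight $1-\beta$, the uniform law on the interval of radius $\beta$ centered at $\bar f(x)/(1-\beta)$. The latter interval lies within $4\beta$ of $f_0(x)$. So $w(x,\cdot)$ is supported in $[-M,M]$, has mean $\bar f(x)$, and satisfies $\beta/3\le w\le1/\beta$ there.

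Given $X$, draw independent variables $\xi_k$ with densities $w(X_k,\cdot)$. Independently for each $k$, let $\zeta_k'$ equal $\xi_k$ with probability $1-\beta$, and each of $\pm M$ with probability $\beta/2$. Then $\zeta_1'$ is centered, $|\zeta_1'|\le M$, and
$$\mathbb E|\zeta_1'-f_0(X_1)|\le4\beta+2\beta(M+1)\le\omega/2.$$

We claim that $\mathbb E[(\zeta_1'-t)_+]\le\mathbb E[(\zeta_1-t)_+]$ for all $t$. For $|t|\le1$, this follows from (2.2). For $1\le t\le M$,
$$\mathbb E[(\zeta_1'-t)_+]\le\omega/2\le\mathbb E[(\zeta_1-1)_+]-(t-1)\le\mathbb E[(\zeta_1-t)_+].$$
The case $t\ge M$ is trivial. The case $t\le-1$ follows by changing all signs, which preserves (2.2) because the variables are centered. Hence $\zeta_1'\preceq_{cx}\zeta_1$, and (3.1) gives

$$\mathbb E[F(\zeta')^\alpha]\le\mathbb E[F(\zeta)^\alpha].\tag{7.8}$$

*Step 2: the kernels.* For $f\in\mathcal F_0$ and $|z|\le M$, define

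$$q_f^\pm:=\frac{(f-f_0)_\pm}{M\mp\bar f},\qquad c_f^\pm(z):=\int q_f^\pm(x)\,w(x,z)\,P(dx),\qquad W_f^\pm(x,z):=q_f^\pm(x)-\frac{c_f^\pm(z)}{w(x,z)}.$$

Consider an alphabet of three letters, which stand for the values $M$, $-M$ and $z$. On it, define

$$m:=\Big(\frac\beta2,\frac\beta2,1-\beta\Big),\qquad\pi_f(x,z):=m+\big(W_f^+,\,W_f^-,\,-W_f^+-W_f^-\big).$$

Since $M\mp\bar f\ge8\beta$, we have

$$0\le q_f^\pm\le\frac{|f-f_0|}{8\beta},\qquad0\le\frac{c_f^\pm}w\le\frac u{\beta^3}\le\frac\beta4.\tag{7.9}$$

Moreover, on the set where $\pm(f-f_0)\ge0$,
$$1-\beta-q_f^+-q_f^-=\frac{(1-\beta)M\mp f}{M\mp\bar f}\ge\frac{8\beta}3.$$
Thus $\pi_f(x,z)$ is a probability vector with entries at least $\delta:=\beta/4$. In particular $|W_f^\pm|\le1$.

Draw $z$ from $w(x,\cdot)$, and then a value from $\pi_f(x,z)$. Its mean is

$$\int\big[(1-\beta)z+W_f^+(M-z)-W_f^-(M+z)\big]w(x,z)\,dz=f_0(x)+(f-f_0)(x)-\int(f-f_0)\,dP,$$

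which equals $f(x)$. By (3.1) and Jensen's inequality,

$$\mathbb E\Big[\max_{f\in\mathcal F_0}F(f(X))^\alpha\Big]\le\mathbb E\Big[\max_{f\in\mathcal F_0}\Big(\int F\,d\bigotimes_k\pi_f(X_k,\xi_k)\Big)^\alpha\Big].\tag{7.10}$$

*Step 3: verification of (4.1) given $\xi$.* Condition on $\xi=(z_1,\dots,z_n)$, and write $\mathbb E_z$ for the conditional expectation. The $X_k$ are then independent, with laws $P_k$ proportional to $w(\cdot,z_k)P$. Hence $P_k\le\Lambda P$, where $\Lambda=3/\beta^2$. By the definition of $c_f^\pm$, the variables $W_f^\pm(X_k,z_k)$ are centered. By (7.9), their variances are at most $C_\omega u^2$, where $C_\omega$ depends only on $\omega$.

We claim that, for all $b\in\mathbb R^n$,

$$\mathbb E_z\Big[\max_{f\in\mathcal F_0}\sum_kb_kW_f^\pm(X_k,z_k)\Big]\le\frac\Lambda{2\beta}\,\kappa|b|.\tag{7.11}$$

Let $X'$ be an independent sample from $P$. Conditioning on the signs in (1.2) shows that $\mathbb E[\max_f\sum_k\varepsilon_kb_kf(X_k')]\le\kappa|b|$.

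To transfer this bound to the laws $P_k$, write $P=\Lambda^{-1}P_k+(1-\Lambda^{-1})P_k''$. Take independent Bernoulli variables $\theta_k$ of mean $1/\Lambda$, signs $\varepsilon_k''$, and variables $X_k''$ of law $P_k''$. The process $\sum_k\varepsilon_kb_kf(X_k')$ has the same law as
$$\sum_kb_k\big(\theta_k\varepsilon_kf(X_k)+(1-\theta_k)\varepsilon_k''f(X_k'')\big).$$
Jensen's inequality in $(\theta,\varepsilon'',X'')$ then gives

$$\mathbb E_z\Big[\max_f\sum_k\varepsilon_kb_kf(X_k)\Big]\le\Lambda\kappa|b|.\tag{7.12}$$

Now symmetrize the left-hand side of (7.11), which costs a factor 2, and treat the two terms of $W_f^\pm$ separately. The term $q_f^\pm(X_k)$ is a $1/(8\beta)$-Lipschitz function of $f(X_k)$. By (c) and (7.12), it contributes at most $\Lambda\kappa|b|/(8\beta)$.

The other term is the expectation in $X_k'$ of
$$q_f^\pm(X_k')\,\frac{w(X_k',z_k)}{w(X_k,z_k)},$$
which is a $\Lambda/(8\beta)$-Lipschitz function of $f(X_k')$. By Jensen's inequality and (c), it also contributes at most $\Lambda\kappa|b|/(8\beta)$. This proves (7.11).

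Let $\sigma=\sigma(\alpha,\delta)$ be the constant of Proposition 4.1. Choose $u=u(\alpha,\omega)$ so small that Lemma 7.5 applies to $W^+$ and to $W^-$, with $\sigma/\sqrt8$ in place of $\sigma$. The sum in (4.1) has the form
$$\sum_k\big(a_k^+W_f^++a_k^-W_f^-\big),\qquad\text{with }|a^\pm|\le\sqrt2\,|a|.$$
Apply the Cauchy–Schwarz inequality to its exponential, and then Lemma 7.5 with $b=2a^\pm$. This gives (4.1) with $D=1+C\kappa^2$, where $C=C(\alpha,\omega)$.

*Step 4: conclusion.* Apply Proposition 4.1 conditionally on $\xi$. Under the reference measure $m^{\otimes n}$, the vector of values has the conditional law of $\zeta'$ given $\xi$. Integrating in $\xi$ and using (7.10) and (7.8), we obtain

$$\mathbb E\Big[\max_{f\in\mathcal F_0}F(f(X))^\alpha\Big]\le C_\alpha e^D\,\mathbb E[F(\zeta)^\alpha].$$

If the second alternative of Lemma 7.4 holds, we sum this inequality over the balls and get (2.3).

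Otherwise $n\le C_u(1+\kappa^2)$. Separate convexity gives $Z\le\max_{y\in\{-M,M\}^n}F(y)$, and $\zeta'$ takes each such value $y$ with probability at least $(\beta/2)^n$. Hence $Z^\alpha\le(2/\beta)^n\,\mathbb E[F(\zeta')^\alpha]$, and (2.3) follows from (7.8). □

**Proof of Corollary 2.3.** Define $\omega$ by $2\omega=\mathbb E[(\rho G_1-2)_+]$, where $G_1$ is a standard Gaussian variable. For $z,t\in[-1,1]$,

$$\mathbb E[(z+\rho G_1-t)_+]-(z-t)_+=\mathbb E[(\rho G_1-|z-t|)_+]\ge2\omega.$$

The functions $t\mapsto\mathbb E[(f(X_1)-t)_+]$ are 1-Lipschitz from $[-1,1]$ to $[0,2]$. So $\mathcal F$ splits into subclasses, whose number is bounded in terms of $\omega$ alone, within each of which these functions differ by at most $\omega$. On a subclass containing $f_0$, condition (2.2) holds with $\zeta=f_0(X)+\rho G$. Apply Theorem 2.2 to each subclass and add the resulting bounds. □
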